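# The Price of Stateless Nodes in Distributed Nonconvex Optimization When the Server Sees Only Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DASHA-PP method of Tyurin and Richtárik supports partial participation and compression under arbitrary heterogeneity. Its server uses only the sum of the messages, but every node stores two control vectors. We determine what is lost when the nodes store nothing and return sparsified gradients, while the server still sees only sums. Let $q$ be the probability that a given one of the $n$ nodes contributes to a given coordinate. Apart from a start-up cost, which we determine up to a logarithm, the optimal number of rounds is $\Theta\big(\frac{L\Delta_0}{\varepsilon}\big(\frac1{\sqrt q}+\frac1{q\sqrt n}\big)\big)$. Two broadcast points per round suffice, and more do not help. With one point per round, standard sampling and $nq\gtrsim\log n$, it is $\Theta\big(\frac{L\Delta_0}{\varepsilon}(n/q)^{1/3}\big)$. The lower bounds allow an arbitrary randomized server with unlimited memory.

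## 1 Introduction

Variance reduction for heterogeneous nodes relies on remembering something about each node. This memory can be kept on the nodes, and then the server needs only the sum of their messages. It can also be kept on the server, provided that the server reads the messages one by one.

Cross-device federated learning often rules out both options. Devices may keep no state between rounds (Kairouz et al., 2021), and secure aggregation reveals only a sum (Bonawitz et al., 2017).

DASHA-PP (Tyurin and Richtárik, 2023) takes the first option. Its server broadcasts two points, adds up the replies, and leaves the control vectors $g_i,h_i$ to the nodes. We ask: **can the server do the work of these control vectors from the sums alone, and at what price?**

## 2 Optimization Problem

For $n\ge2$, we study
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),$$
where node $i$ can compute $\nabla f_i$. An *$\varepsilon$-solution* is a random point $\hat x$ with $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$.

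**Assumption 1.** We have $f(x^0)-\inf f\le\Delta_0$, the function $f$ is $L$-smooth, and each $f_i$ is $L_i$-smooth. Put $\widehat L^2:=\frac1n\sum_iL_i^2$.

### 2.1 Compressors

The nodes use Rand$K$, which keeps a uniformly random set of $K$ coordinates (the *mask*) and multiplies them by $\omega+1=d/K$. The case $K=d$ means no compression. Masks are independent across nodes and rounds, and independent of participation. The server learns them, for example through random seeds.

### 2.2 Partial Participation Assumptions

**Assumption 2.** The sets $S_1,S_2,\dots$ of participating nodes are i.i.d., and their law is invariant under permutations of $[n]$. We have $\mathrm P(i\in S_t)=p_a>0$ and $\mathrm P(i,j\in S_t)=p_{aa}\le p_a^2$ for $i\ne j$.

This is the assumption of Tyurin and Richtárik (2023) with symmetry added. It covers both of their examples: $s$-nice sampling (a uniform subset of size $s$) and independent participation. Define
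$$q:=\frac{p_a}{\omega+1}.$$
We assume $q\le1/8$ throughout.

### 2.3 Stateless Sum Methods

**Definition 1.** In round $t$ of a *$Q$-point stateless sum method*, the server chooses at most $Q$ points by an arbitrary randomized rule based on the past. Then $S_t$ and the masks are drawn. The server observes $S_t$, the masks, and
$$\sum_{i\in S_t}\mathcal C_i^t(\nabla f_i(x))$$
for each chosen point $x$. A node uses the same mask for all points of a round. The output must be a point that was broadcast, which costs at most one extra round.

For a coordinate $\ell$, put $u_\ell(x):=(\partial_\ell f_i(x))_{i=1}^n$. The *pattern* $a_\ell^t\in\{0,1\}^n$ indicates the nodes that send coordinate $\ell$ in round $t$. Thus the server observes $a_\ell^t$ and $\langle a_\ell^t,u_\ell(x)\rangle$, and it needs the mean of $u_\ell(x)$.

**Table 1.** Rounds in units of $L\Delta_0/\varepsilon$, for $L$-smooth $f_i$, $s$-nice sampling and no compression. Start-up costs are omitted.

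| Method | Node state | Server sees | Gradient points | Rounds |
|---|---|---|---|---|
| DASHA-PP | vectors | sums | 2 | $O(1+\sqrt n/s)$ |
| DASHA-PP simulated on the server | none | each message | 2 | $O(1+\sqrt n/s)$ |
| SCAFFOLD-M, one local step | vectors | sums | 1 | $O(1+n^{2/3}/s)$ |
| **KASHA (new, optimal)** | none | sums | $\ge2$ | $\Theta(\sqrt{n/s})$ |
| **KASHA (new, optimal)**, $s\gtrsim\log n$ | none | sums | 1 | $\Theta((n^2/s)^{1/3})$ |

## 3 Motivation and Related Work

**1. Memory on the nodes.** In the gradient setting, DASHA-PP needs
$$O\Big(\frac{\Delta_0}{\varepsilon}\Big[L+\frac{\widehat L}{q\sqrt n}\Big]\Big)\tag{1}$$
rounds. SCAFFOLD-M (Cheng et al., 2024) and FedSUM (You and Pu, 2025) also store vectors on the nodes.

**2. Memory on the server.** SAGA (analyzed for nonconvex problems by Reddi et al., 2016), ZeroSARAH (Li et al., 2021b) and RG-SAGA (Jiang et al., 2025) can keep their tables on the server. The server then needs individual gradients.

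**3. Stateless nodes.** Mime (Karimireddy et al., 2020) and CE-LSGD (Patel et al., 2022) need no node state. Under partial participation they assume bounded dissimilarity and take $O(\varepsilon^{-3/2})$ rounds.

**4. Learning from sums.** The closest algorithmic idea is Jacobian sketching (Gower et al., 2021; Hanzely and Richtárik, 2019). It updates a gradient table from linear measurements and was analyzed under convexity-type assumptions. Lam et al. (2021) showed, as a privacy attack, that sums from many rounds reveal individual updates.

**5. Lower bounds.** Our hard function uses the idea of a chain with random hidden directions from Carmon et al. (2020) and Arjevani et al. (2023). For $s=1$ without compression, Theorem 2 gives the familiar order $n+\sqrt nL\Delta_0/\varepsilon$ (cf. Fang et al., 2018; Li et al., 2021a), and we claim no novelty there. Arjevani et al. (2020) study a complementary oracle, which shows a single gradient but hides its index.

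## 4 Contributions

- We give a stateless sum method, KASHA, with an $O(1/\varepsilon)$ rate and no dissimilarity assumption. Its $1/\varepsilon$ term matches (1) whenever $\omega+1\ge np_a$.
- We prove that its additional term $1/\sqrt q$ is unavoidable. This holds for **every** participation law in Assumption 2 and any number of points per round.
- We determine the one-point complexity when $nq\gtrsim\log n$. At fixed $q$, it *increases* as $n^{1/3}$.

To our knowledge, these are the first matching bounds for this protocol.

## 5 Algorithm Description and Main Challenges

**Algorithm 1 (KASHA).** The inputs are $x^0$, a stepsize $\gamma$, a momentum $b\in(0,1]$, and integers $w,T\ge1$. The server keeps a vector $h_\ell\in\mathbb R^n$ for each coordinate. Its mean is denoted $\bar h_\ell$.

1. Broadcast $x^0$ until the observed patterns span $\mathbb R^n$ for every $\ell$. Solve for $h^0_\ell=u_\ell(x^0)$ and set $g^0=\nabla f(x^0)$.
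2. For $t=0,\dots,T-1$:
   - Set $x^{t+1}=x^t-\gamma g^t$.
   - For $w$ rounds, broadcast $x^{t+1}$, and also $x^t$ if $b<1$.
   - For each $\ell$, with observed patterns $a_1,\dots,a_w$, set
   $$g_\ell^{t+1}=(1-b)g_\ell^t+b\bar h_\ell^t+\frac1{nqw}\sum_{r=1}^w\big\langle a_r,\ u_\ell(x^{t+1})-(1-b)u_\ell(x^t)-bh_\ell^t\big\rangle.$$
   - Obtain $h_\ell^{t+1}$ from $h_\ell^t$ by applying, for each nonzero $a_r$ in turn,
   $$h\leftarrow h+\frac{\langle a_r,u_\ell(x^{t+1})-h\rangle}{\|a_r\|^2}\,a_r.$$
3. Output $\hat x^T$, uniform on $\{x^0,\dots,x^{T-1}\}$.

The update of $g$ has the form used in ZeroSARAH and RG-SAGA. The update of $h$ is the randomized Kaczmarz step (Strohmer and Vershynin, 2009), as in Jacobian sketching. A round supplies only one equation per coordinate, so refreshing the table takes about $n+1/q$ rounds. DASHA-PP needs about $1/q$.

The main challenge is to show that no method avoids this delay. A method needs only the mean, and it might find it without learning the table. We prove that even after a small constant times $n$ rounds, the mean can be shifted without changing any observed sum, and we bound the heterogeneity needed to do so.

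We then need a function that forces this estimation problem to be solved many times in sequence. Our function is a chain of locks. The key to each lock enters the gradient linearly and is disguised by node offsets that sum to zero. The lock does not react until the server has an accurate estimate of the key.

## 6 Theorems

Put $\beta:=\frac{q}{2(1+nq)}$ and $\beta_w:=1-(1-\beta)^w$. Let $\mathcal F(L,\Delta_0)$ be the class of problems in which every $f_i$ is $L$-smooth and $f(0)-\inf f\le\Delta_0$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** Let Assumptions 1 and 2 hold, and take
$$\gamma\le\Bigg(L+\widehat L\sqrt{\frac1{nqw}\Big(\frac2b+\frac{8b}{\beta_w^2}\Big)}\Bigg)^{-1}.$$
Then KASHA satisfies $\mathrm E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta_0}{\gamma T}$. Step 1 takes $O((n+1/q)\log(nd))$ rounds in expectation.

### 6.1 Two or More Points

**Corollary 1.** With $w=1$ and $b=\beta$, KASHA is a two-point method that finds an $\varepsilon$-solution in
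$$O\Big(\Big(n+\frac1q\Big)\log(nd)+\frac{\Delta_0}{\varepsilon}\Big[L+\frac{\widehat L}{\sqrt q}+\frac{\widehat L}{q\sqrt n}\Big]\Big)$$
expected rounds.

**Theorem 2.** Let Assumption 2 hold, let $\varepsilon\le cL\Delta_0$, and let $d$ exceed a fixed polynomial in $n$, $1/q$, $Q$ and $L\Delta_0/\varepsilon$. Suppose a $Q$-point stateless sum method finds an $\varepsilon$-solution of every problem in $\mathcal F(L,\Delta_0)$. Then on some such problem its expected number of rounds is at least
$$c\Big(n+\frac1q+\frac{L\Delta_0}{\varepsilon}\Big[\frac1{\sqrt q}+\frac1{q\sqrt n}\Big]\Big).$$

Thus removing the node state multiplies the second term of (1) by $1+\sqrt{nq}$. Here $nq$ is the expected number of summands in a coordinate. Once $nq\ge1$, adding nodes at fixed $q$ gives no further speedup.

### 6.2 One Point

**Corollary 2.** Let $nq\ge1$. With $b=1$ and $w=\lceil(n/q)^{1/3}\rceil$, KASHA is a one-point method that finds an $\varepsilon$-solution in
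$$O\Big(n\log(nd)+\frac{\widehat L\Delta_0}{\varepsilon}\Big(\frac nq\Big)^{1/3}\Big)$$
expected rounds.

**Theorem 3.** In the setting of Theorem 2, let $Q=1$ and $nq\ge C\log n$, and let participation be $s$-nice or independent. Then on some problem the expected number of rounds is at least
$$c\Big(n+\frac{L\Delta_0}{\varepsilon}\Big(\frac nq\Big)^{1/3}\Big).$$

For example, take $s=\sqrt n$ and no compression. In units of $L\Delta_0/\varepsilon$, DASHA-PP needs $O(1)$ rounds. Stateless sum methods need $\Theta(n^{1/4})$ with two points and $\Theta(n^{1/2})$ with one.

The lower bounds concern Definition 1. They do not cover nodes that run local steps, transform their gradients nonlinearly, or follow individual instructions. For instance, a server that could mute chosen nodes could read individual gradients.

## A Auxiliary Facts

1. **Descent** (Tyurin and Richtárik, 2023, Lemmas 2 and 4). If $f$ is $L$-smooth and $x^+=x-\gamma g$, then
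$$f(x^+)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2-\big(\tfrac1{2\gamma}-\tfrac L2\big)\|x^+-x\|^2+\tfrac\gamma2\|g-\nabla f(x)\|^2.$$
Also, $\gamma\le(L+\sqrt\Lambda)^{-1}$ implies $\frac1{2\gamma}-\frac L2\ge\frac{\gamma\Lambda}2$.
2. **Convex concentration** (Talagrand, 1995). Let $X$ have independent coordinates in $[0,1]$, and let $\phi$ be convex and 1-Lipschitz. Then $\mathrm P(\phi(X)>\operatorname{Med}\phi(X)+t)\le2e^{-t^2/4}$.
3. **Lévy and Paley–Zygmund.** For independent symmetric $Z_t$, we have $\mathrm P(\max_t|Z_t|>u)\le2\mathrm P(|\sum_tZ_t|>u)$. For any $Z$ with $0<\mathrm EZ^4<\infty$, we have $\mathrm P(Z^2>\frac12\mathrm EZ^2)\ge(\mathrm EZ^2)^2/(4\mathrm EZ^4)$.
4. **Gaussian and spherical bounds.** Among balls of a given radius, the centered one has the largest standard Gaussian measure. We have $\mathrm P(\chi_m^2\le m/2)\le e^{-m/16}$. If $\eta$ is uniform on the unit sphere of $\mathbb R^D$, then $\mathrm P(\eta_1\ge t)\le e^{-Dt^2/2}$ for $t\ge0$.

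### A.1 Sampling Lemma

For each coordinate, the patterns are i.i.d. over the rounds. A generic pattern $a$ has exchangeable entries, with $\mathrm Ea_i=q$ and $q_2:=\mathrm Ea_ia_j\le q^2$ for $i\neq j$. Write $|a|:=\sum_ia_i$ and $\tilde a:=a-\frac{|a|}n\mathbf 1$.

**Lemma 1.** For all $v\in\mathbb R^n$, $\operatorname{Var}\langle a,v\rangle\le q\|v\|^2$. Moreover, $M:=\mathrm E\big[\frac{aa^\top}{|a|};\,a\ne0\big]\succeq\beta I$.

*Proof.* The variance equals $(q-q_2)\|v\|^2+(q_2-q^2)\langle\mathbf 1,v\rangle^2$, which proves the first claim.

Let $P=\mathrm P(a\ne0)$. The matrix $M$ has diagonal entries $P/n$, row sums $q$, and equal nonnegative off-diagonal entries. Hence $M\succeq\frac{P-q}{n-1}I$. By Cauchy–Schwarz,
$$P\ge\frac{(\mathrm E|a|)^2}{\mathrm E|a|^2}\ge\frac{nq}{1+(n-1)q},\qquad\text{so}\qquad\frac{P-q}{n-1}\ge\frac{q(1-q)}{1+(n-1)q}\ge\beta.\qquad\square$$

## B Problem of Estimating the Mean from Sums

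Suppose $\langle\tilde a_t,e\rangle=-|a_t|$ for all observed patterns. Adding $1+e_i-\bar e$ to the value at each node $i$ then raises the mean by one and changes no observed sum. We show that a short vector $e$ of this kind exists.

### B.1 A Fixed Shift

We start with a small-ball estimate, used in the spirit of Koltchinskii and Mendelson (2015).

**Lemma 2.** Let $\alpha_t$ be independent Bernoulli variables with means $q_t\le1/2$ and $\sum_tq_t\le\lambda$. For all real numbers $v_t$,
$$\mathrm P\Big(\Big|1-\sum_tv_t\alpha_t\Big|>\frac1{8\sqrt{1+\lambda}}\Big)\ge p_0:=\frac1{200}.$$

*Proof.* Denote the threshold by $\epsilon$ and suppose that the claim fails. Primes denote independent copies. Lévy's inequality gives
$$\mathrm P\big(\max_t|v_t(\alpha_t-\alpha_t')|>2\epsilon\big)\le4p_0.$$
Since $\mathrm P(\alpha_t\ne\alpha_t')\ge q_t$, the probability that $\alpha_t=1$ for some $t$ with $|v_t|>2\epsilon$ is also at most $4p_0$. Therefore $Y:=\sum_{|v_t|\le2\epsilon}v_t\alpha_t$ satisfies $\mathrm P(|Y-1|>\epsilon)\le5p_0$.

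For $Z=Y-Y'$ we obtain $\mathrm P(|Z|>2\epsilon)\le1/20$ and $\mathrm EZ^4\le3(\mathrm EZ^2)^2+4\epsilon^2\mathrm EZ^2$. If $\mathrm EZ^2\ge8\epsilon^2$, Paley–Zygmund would give $\mathrm P(|Z|>2\epsilon)\ge1/14$. Hence $\operatorname{Var}Y<4\epsilon^2$.

By Cauchy–Schwarz, $(\mathrm EY)^2\le2\lambda\operatorname{Var}Y$, so $\mathrm EY^2\le4\epsilon^2(1+2\lambda)\le1/8$. But $\mathrm EY^2\ge(7/8)^2(1-5p_0)$, a contradiction. $\square$

**Lemma 3.** There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $a_1,\dots,a_w$ be i.i.d. patterns with $w\le c_0(n+1/q)$. With probability at least $7/8$, some $e\in\mathbb R^n$ satisfies
$$\langle\tilde a_t,e\rangle=-|a_t|\quad\text{for all }t\le w,\qquad\|e\|^2\le C_0n(1+nq).$$

*Proof.* Let $\mathbf 1^\perp$ be the component of $\mathbf 1$ orthogonal to all $a_t$. If it is nonzero, then $e=n\mathbf 1^\perp/\|\mathbf 1^\perp\|^2$ solves the equations. It therefore suffices to prove $\|\mathbf 1^\perp\|^2\ge cn/(1+nq)$.

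*Step 1: sizes.* The expected number of nonzero patterns is at most $w\min\{1,nq\}\le2c_0n$, and $\mathrm E\sum_t|a_t|\le c_0n(1+nq)$. Lemma 1 and Chebyshev's inequality give $\mathrm P(|a_t|>n/4)\le64q/n$. Hence, with probability $1-O(\sqrt{c_0})$,
$$\#\{t:a_t\ne0\}\le\sqrt{c_0}\,n,\qquad\sum_t|a_t|\le n(1+nq),\qquad\max_t|a_t|\le n/4.$$
Condition on sizes with these properties. The patterns are now independent uniform subsets of the given sizes. If all are empty, we are done. Otherwise $n\ge c_0^{-1/2}$.

*Step 2: adding nodes one at a time.* Let $\alpha_i=(a_{t,i})_{t\le w}$ and
$$D_i:=\min_{v\in\mathbb R^w}\sum_{j\le i}(1-\langle v,\alpha_j\rangle)^2.$$
The sequence $D_i$ is nondecreasing, and $D_n=\|\mathbf 1^\perp\|^2$. Let $v^i$ be the minimizer of least norm, and put $\varrho_i=1-\langle v^{i-1},\alpha_i\rangle$. Define the leverage
$$\lambda_i:=\sup_v\frac{\langle v,\alpha_i\rangle^2}{\sum_{j\le i}\langle v,\alpha_j\rangle^2},\qquad\text{with }0/0=0.$$
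It is the last diagonal entry of the projection onto $\{(\langle v,\alpha_j\rangle)_{j\le i}:v\in\mathbb R^w\}$. This space has dimension at most $\sqrt{c_0}\,n$, so exchangeability gives $\mathrm E\lambda_i\le\sqrt{c_0}\,n/i$.

If $\lambda_i\le1/2$, then $\sum_{j<i}\langle v,\alpha_j\rangle^2\ge\langle v,\alpha_i\rangle^2$ for all $v$. By the normal equations for $v^{i-1}$,
$$D_i=D_{i-1}+\min_v\Big[\sum_{j<i}\langle v,\alpha_j\rangle^2+(\varrho_i-\langle v,\alpha_i\rangle)^2\Big]\ge D_{i-1}+\frac{\varrho_i^2}2.\tag{2}$$

*Step 3: many increments are large.* Let $I=\{i:n/4<i\le n/2\}$. For $i\in I$, conditionally on $\alpha_1,\dots,\alpha_{i-1}$, the entries of $\alpha_i$ are independent Bernoulli variables with means at most $2|a_t|/n\le1/2$. By Lemma 2, the event $\varrho_i^2\ge\frac1{192(1+nq)}$ has conditional probability at least $p_0$.

The number of these events stochastically dominates $\mathrm{Bin}(|I|,p_0)$. It is therefore at least $p_0|I|/2$ with probability $1-O(1/n)=1-O(\sqrt{c_0})$. By Markov's inequality, with probability $1-O(\sqrt{c_0})$ at most $p_0|I|/4$ indices in $I$ have $\lambda_i>1/2$.

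On both events, (2) gives $D_n\ge cn/(1+nq)$. It remains to take $c_0$ small. $\square$

### B.2 A Shift That Changes between Rounds

The distance estimate in the next proof follows the approach of Tao and Vu (2006).

**Lemma 4.** Let participation be $s$-nice or independent, and let $nq\ge C\log n$. Suppose that at most $n/16$ rounds are selected and given numbers $\lambda_t$ with $\sum_t\lambda_t^2\le B$. Both the selection and $\lambda_t$ are decided before the pattern $a_t$ is drawn. With probability at least $15/16$, some $e$ satisfies
$$\langle\tilde a_t,e\rangle=-\lambda_t|a_t|\quad\text{in all selected rounds},\qquad\|e\|^2\le1024\,nqB.$$

*Proof.* Renumber the selected rounds, and pad them to length $\lfloor n/16\rfloor$ with fresh patterns and $\lambda_t=0$. Each pattern is still independent of the past. Let $V\subset\{\mathbf 1\}^\perp$ be the span of $\tilde a_1,\dots,\tilde a_{t-1}$, and put $a_t^\perp=\tilde a_t-P_V\tilde a_t$.

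Under both samplings, $|a_t|$ is binomial with mean $nq$. It lies in $[nq/2,2nq]$ except with probability $2e^{-nq/8}$. Fix a size $m$ in this interval, and let $a'$ have independent Bernoulli$(m/n)$ entries. Then $\mathrm E\|P_Va'\|^2\le m/16$, so the median of $\|P_Va'\|$ is at most $\sqrt{m/8}$. Fact 2 yields
$$\mathrm P(\|P_Va'\|^2>m/2)\le2e^{-m/32}.$$
Conditioning on $|a'|=m$, the mode of $|a'|$, costs a factor of at most $n+1$ and produces a uniform $m$-subset.

For $|a_t|=m$ we have $P_V\tilde a_t=P_Va_t$ and $\|\tilde a_t\|^2=m(1-m/n)\ge3m/4$. For large $C$, a union bound shows that
$$\|a_t^\perp\|^2\ge nq/8\tag{3}$$
holds for all $t$ with probability at least $31/32$.

Set $e_0=0$. If (3) fails at step $t$, put $e_t=e_{t-1}$. Otherwise put
$$e_t=e_{t-1}-\frac{\lambda_t|a_t|+\langle\tilde a_t,e_{t-1}\rangle}{\|a_t^\perp\|^2}\,a_t^\perp.$$
This update satisfies the new equation and preserves the earlier ones. The increment is orthogonal to $e_{t-1}\in V$.

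By symmetry, $\mathrm E[\tilde a\mid|a|]=0$. Lemma 1 gives $\mathrm E|a|^2\le2(nq)^2$ and $\mathrm E\langle\tilde a,e\rangle^2\le q\|e\|^2$. Therefore
$$\mathrm E\|e_t\|^2\le(1+8/n)\,\mathrm E\|e_{t-1}\|^2+16nq\,\mathrm E\lambda_t^2.$$
The final vector has expected squared norm at most $32nqB$. Markov's inequality finishes the proof. $\square$

### B.3 Guessing Lemma

Let $G\in\mathbb R^{D\times(1+n)}$ have i.i.d. $N(0,1/D)$ entries, with first column $\theta$ and rows $G_\ell$. In each of $T$ rounds, a player uses its earlier observations to choose at most $Q$ points $y\in\mathbb R^D$, and finitely many *test vectors* in $\mathbb R^{1+n}$ for each row. It observes every $G^\top y$ and the inner product of each row with its test vectors.

Row $\ell$ is *hidden* in round $t$ if some vector $(1,e)$ with $\|e\|\le1$ is orthogonal to all its test vectors from earlier rounds. We call $\theta$ *exposed* if fewer than $D/2$ rows are hidden.

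**Lemma 5.** Let $D\ge4(n+1)QT$. The probability that the player chooses a point with $\|y-\theta\|\le1/8$ while $\theta$ is not exposed is at most $QTe^{-D/64}$.

*Proof.* Condition on the observations before a given round. Each was a linear functional chosen from the preceding observations. By induction, $G$ is conditionally Gaussian with covariance $P_W/D$, where $W$ is the common kernel of these functionals.

Suppose $\theta$ is not exposed. For each hidden row, take the matrix having its vector $(1,e)$ in that row and zeros elsewhere. Intersect the span of these matrices with $W$, and call the result $U$. Only the observations $G^\top y$ constrain this span, so $\dim U\ge D/2-(n+1)QT\ge D/4$. For every matrix in $U$, the first column carries at least half of the squared Frobenius norm.

Condition also on the component of $G$ orthogonal to $U$. For a fixed $y$, the event $\|y-\theta\|\le1/8$ confines the component in $U$ to a set of diameter at most $\sqrt2/4$. By Fact 4, its probability is at most $\mathrm P(\chi^2_{\dim U}\le D/8)\le e^{-D/64}$. Sum over the points and rounds. $\square$

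## C Proofs of Theorems

### C.1 Proof for KASHA

*Proof of Theorem 1.* Consider Step 1 for one coordinate, and let $V$ be the orthogonal complement of the patterns seen so far. By Lemma 1, the next pattern reduces $\dim V$ with probability at least
$$\mathrm E\big[\|P_Va\|^2/|a|;\,a\ne0\big]=\operatorname{tr}(P_VM)\ge\beta\dim V.$$
So Step 1 is unfinished after $t$ rounds with probability at most $nd(1-\beta)^t$. Summing the minimum of this bound and one over $t$ gives the claimed expectation.

Put $\nu=1/(nqw)$ and
$$\mathcal G^t=\mathrm E\|g^t-\nabla f(x^t)\|^2,\quad\mathcal H^t=\frac1n\sum_\ell\mathrm E\|h_\ell^t-u_\ell(x^t)\|^2,\quad\mathcal R^t=\mathrm E\|x^{t+1}-x^t\|^2.$$
Smoothness gives $\frac1n\sum_\ell\mathrm E\|u_\ell(x^{t+1})-u_\ell(x^t)\|^2\le\widehat L^2\mathcal R^t$.

The conditional mean of $g^{t+1}-\nabla f(x^{t+1})$ is $(1-b)(g^t-\nabla f(x^t))$. The vector paired with $a_r$ in the update equals $u_\ell(x^{t+1})-u_\ell(x^t)+b(u_\ell(x^t)-h_\ell^t)$. The first part of Lemma 1 therefore gives
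$$\mathcal G^{t+1}\le(1-b)\mathcal G^t+2\nu\widehat L^2\mathcal R^t+2\nu b^2\mathcal H^t.$$

By the second part, each Kaczmarz step multiplies the expected squared distance to $u_\ell(x^{t+1})$ by at most $1-\beta$. Young's inequality yields
$$\mathcal H^{t+1}\le(1-\beta_w)\Big[\Big(1+\frac{\beta_w}2\Big)\mathcal H^t+\Big(1+\frac2{\beta_w}\Big)\widehat L^2\mathcal R^t\Big]\le\Big(1-\frac{\beta_w}2\Big)\mathcal H^t+\frac{2\widehat L^2}{\beta_w}\mathcal R^t.$$

Define $\Psi^t=\frac1b\mathcal G^t+\frac{4\nu b}{\beta_w}\mathcal H^t$ and $\Lambda=\nu\widehat L^2\big(\frac2b+\frac{8b}{\beta_w^2}\big)$. The two recursions give $\Psi^{t+1}\le\Psi^t-\mathcal G^t+\Lambda\mathcal R^t$. By Fact 1,
$$\mathrm Ef(x^{t+1})+\tfrac\gamma2\Psi^{t+1}\le\mathrm Ef(x^t)+\tfrac\gamma2\Psi^t-\tfrac\gamma2\mathrm E\|\nabla f(x^t)\|^2.$$
Sum over $t$ and use $\Psi^0=0$. $\square$

*Proof of Corollaries 1 and 2.* Take the largest allowed $\gamma$. Step 2 then needs $w\lceil2\Delta_0/(\gamma\varepsilon)\rceil$ rounds. For $w=1$ and $b=\beta$, we have $\Lambda=20\widehat L^2\big(\frac1q+\frac1{nq^2}\big)$.

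In Corollary 2, $\beta\ge1/(4n)$ and $w\le2n$, so $\beta_w\ge w/(8n)$. Hence $\Lambda\le640\widehat L^2n/(qw^3)\le640\widehat L^2$. Finally, $f$ is $\widehat L$-smooth, so we may take $L\le\widehat L$. $\square$

### C.2 The Hard Function

Fix the following smooth functions.

- A bump $\psi\ge0$, supported in $(-\frac23,\frac23)$, with $\sum_{j\in\mathbb Z}\psi(t-j)=1$. Thus $\psi=1$ on $[-\frac13,\frac13]$. Put $\Gamma(t)=\int_{-\infty}^t\psi\in[0,1]$.
- A nondecreasing step $\sigma$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
- A concave nondecreasing $\varphi$ with $\varphi(t)=t$ on $[0,3]$ and $\varphi=4$ on $[5,\infty)$. Put $\pi(t)=\varphi(t)/t$ and $\Pi(y)=\pi(\|y\|)y$.

The function $\pi$ is positive and nonincreasing. The map $\Pi$ is 1-Lipschitz, has norm at most $4$, and is the identity on the ball of radius $3$. Its second derivative is bounded independently of the dimension.

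Define $H$ by $H(0)=0$ and $H'(z)=1-2\sum_{j\le0}\psi(z-j-\frac12)$. Then $H\ge-2$.

The variable is $x=(z,y,v_1,\dots,v_N)\in\mathbb R\times(\mathbb R^D)^{N+1}$, and any further coordinates are unused. The parameters are *keys* $\theta_k\in\mathbb R^D$ and unit vectors $\eta_k\in\mathbb R^D$. Put $r_0=\sigma_0=1$ and, for $k\in[N]$,
$$r_k=\langle\eta_k,\Pi(v_k)\rangle,\qquad\sigma_k=\sigma(r_k),\qquad\chi_k=1-\sigma(8\|y-\theta_k\|).$$
For a small absolute constant $\kappa$, define
$$\begin{aligned}F(x)={}&H(z)-\sum_{k=1}^N\sigma_k\big[2\Gamma(z-k-\tfrac12)+9+r_{k-1}+r_k\big]+\frac1{2\kappa}\sum_{k=1}^N(\|v_k\|-2)_+^2\\&+\frac\kappa2\|y\|^2-\kappa\sum_{k=1}^N\sigma_{k-1}\psi(z-k)\langle\theta_k,\Pi(y)\rangle-\kappa^2\sum_{k=1}^N\sigma_{k-1}\chi_kr_k.\end{aligned}$$

Here $\sigma_k$ records whether lock $k$ is open. The variable $z$ is drawn to the first closed lock, and $y$ is drawn to its key. The last sum starts to open that lock once $y$ is close to the key.

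**Lemma 6.** Suppose $\|\theta_k\|\le2$ and $\|\theta_k-\theta_j\|\ge1$ for $j\ne k$. If $\kappa$ is a sufficiently small absolute constant, then:

1. $F$ is $C$-smooth, and $F(0)-\inf F\le CN$.
2. $\|\nabla F(x)\|>\delta:=\kappa^3$ whenever $r_N\le1/2$.

*Proof.* We have $F(0)=0$ and $|r_k|\le4$, which gives the bound on the gap.

The penalty on the $v_k$ is $1/\kappa$-smooth. Regard the remaining terms as a function $\tilde F(z,y,r)$. Its Hessian in $r$ is tridiagonal with bounded entries. At any point only $O(1)$ summands have nonzero derivatives in $(z,y)$, because the bumps have bounded overlap and the $\chi_k$ have disjoint supports. So $\nabla^2\tilde F$ is bounded, and so is each $\partial\tilde F/\partial r_k$. Each $r_k$ depends on its own block and has bounded first and second derivatives. The chain rule proves smoothness.

For the second claim, suppose that $\|\nabla F(x)\|\le\delta$ and $\sigma_N=0$. The implied constants below do not depend on $\kappa$.

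*The blocks $v_k$.* Put $\alpha_k=-\partial\tilde F/\partial r_k$ and $\sigma_{N+1}=0$. Then
$$\alpha_k=\sigma_k+\sigma_{k+1}+\kappa^2\sigma_{k-1}\chi_k+\sigma'(r_k)B_k,$$
where $1-8\kappa-4\kappa^2\le B_k\le O(1)$. In particular, all four terms are nonnegative. Also,
$$\nabla_{v_k}F=\frac{(\|v_k\|-2)_+}{\kappa}\frac{v_k}{\|v_k\|}-\alpha_k\nabla\Pi(v_k)\eta_k.$$
Hence $\|v_k\|\le2+O(\kappa)<3$, and $\nabla\Pi(v_k)=I$.

If $\alpha_k\ge2\delta$, then $\|v_k\|>2$ and a positive multiple of $v_k$ lies within $1/2$ of $\eta_k$. This gives $r_k\ge\frac{\sqrt3}2\|v_k\|>1$. We have shown
$$\alpha_k\ge2\delta\ \Longrightarrow\ \sigma_k=1.\tag{4}$$
Let $k$ be the first index with $\sigma_k<1$. Applying (4) successively gives $\sigma_j<2\delta$ for all $j\ge k$.

*The variable $z$.* With $\sigma_j=1$ for $j\le0$,
$$\partial_zF=1-2\sum_{j\le N}\sigma_j\psi(z-j-\tfrac12)+O(\kappa).$$
The sum equals $1$ if $z\le k-\frac16$, and it is at most $2\delta$ if $z\ge k+\frac16$. Hence $|z-k|<\frac16$.

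*The block $y$.* It follows that $\nabla_yF=\kappa(y-\nabla\Pi(y)\theta_k)+O(\kappa^2)$. Thus $\|y\|<3$, and then $\|y-\theta_k\|=O(\kappa)\le1/16$. So $\chi_k=1$ and $\alpha_k\ge\kappa^2\ge2\delta$. By (4), $\sigma_k=1$, a contradiction. $\square$

### C.3 Generic Lemmas

Draw the $\eta_k$ uniformly from the sphere. Draw $\theta_k$ and $\zeta_{ij}$, for $i\in[n]$ and $0\le j\le N$, from $N(0,I_D/D)$. All these draws are independent. Put $\xi_{ij}=\zeta_{ij}-\frac1n\sum_{i'}\zeta_{i'j}$.

Call the parameters *regular* if the hypotheses of Lemma 6 hold and all $\|\xi_{ij}\|\le2$. For numbers $A,R\ge1$, define two instances:
$$\text{(I)}\quad f_i=F-\kappa A\sum_{k=1}^N\sigma_{k-1}\psi(z-k)\langle\xi_{ik},\Pi(y)\rangle,$$
$$\text{(II)}\quad f_i=F-\kappa R^2\sum_{j=0}^N\psi(z/R-j)\langle\xi_{ij},\Pi(y/R)\rangle.$$
In both cases $f=F$. For regular parameters, the argument of Lemma 6 shows that each $f_i$ is $CA$-smooth in (I). In (II) each $f_i$ is $C$-smooth, because the rescaling $\phi\mapsto R^2\phi(\cdot/R)$ preserves Hessian bounds.

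For a key $k$, put $\mu(x)=\sigma_{k-1}\psi(z-k)\pi(\|y\|)$, and choose an index $j(k)$ and a function $\mu'$ as follows.

- In (I), take $j(k)=k$ and $\mu'=A\mu$.
- In (II), take $j(k)$ with $\psi(k/R-j(k))\ge1/2$, and put $\mu'(x)=R\,\psi(z/R-j(k))\,\pi(\|y\|/R)$.

A coordinate $\ell$ of the block $y$ is *hidden for key $k$* in round $t$ if some $e$ with $\|e\|\le1$ satisfies
$$\mu(x)|a_\ell^{t'}|+\mu'(x)\langle\tilde a_\ell^{t'},e\rangle=0\tag{5}$$
for every point $x$ broadcast in every round $t'<t$. The key is *exposed* if fewer than $D/2$ coordinates are hidden.

A point *reaches level $k$* if either of the following holds:

- $r_j\ge1/2$ for some $j\ge k$;
- $r_{k-1}\ge1/2$ and $\|y-\theta_k\|\le1/8$.

Let $\tau_k$ be the first round in which such a point is broadcast, and put $\tau_0=1$. Then $\tau_0\le\tau_1\le\dots\le\tau_N$. For regular parameters, every point broadcast before round $\tau_N$ has $\|\nabla f\|>\delta$.

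**Lemma 7.** Fix a method and a horizon $T$, and let $D$ exceed a suitable polynomial in $n,N,Q,T$. With probability at least $7/8$, the parameters are regular and every key $k$ with $\tau_k\le T$ is exposed in round $\tau_k$.

*Proof.* Fix $k$. Form $f_i^{(k)}$ by deleting from $f_i$ all terms that contain $\chi_k$ or some $\sigma_j$ with $j\ge k$. The functions $f_i^{(k)}$ and $f_i$ agree on the open set of points that do not reach level $k$. So the runs on the two problems broadcast the same points through round $\tau_k$, and we may analyze the run on $f_i^{(k)}$.

This run does not depend on $\eta_k,\dots,\eta_N$. By Fact 4, the probability that one of its points has $r_j\ge1/2$ for some $j\ge k$ is at most $NQTe^{-D/128}$.

Now condition on the method's randomness, all participation sets and masks, and all parameters except $G=(\theta_k,\zeta_{1j(k)},\dots,\zeta_{nj(k)})$. Then $f_i^{(k)}$ is a known function plus
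$$-\kappa\big\langle\mu(x)\theta_k+\mu'(x)\xi_{ij(k)},\ y\big\rangle.$$
The gradient terms that differentiate $\mu$ or $\mu'$ are determined by $G^\top y$. The remaining term, summed over the senders of coordinate $\ell$, is $-\kappa$ times the inner product of $G_\ell$ with $(\mu(x)|a_\ell^t|,\ \mu'(x)\tilde a_\ell^t)$.

The player of Lemma 5 can therefore simulate this run, and the two notions of exposure coincide. The probability of coming within $1/8$ of an unexposed $\theta_k$ is at most $QTe^{-D/64}$.

Take a union bound over $k$. By Gaussian concentration, regularity fails with probability at most $C(nN+N^2)e^{-cD}$. $\square$

**Lemma 8.** Suppose a random instance has the following property for every $Q$-point method. With probability at least $1/4$, all $f_i$ are $L'$-smooth, $f(0)-\inf f\le\Delta'$, and all points broadcast in rounds $t\le T$ have $\|\nabla f\|>\delta'$.

If $8L'\Delta'\varepsilon\le\delta'^2L\Delta_0$, then every $Q$-point method that solves all problems in $\mathcal F(L,\Delta_0)$ needs more than $T/8$ expected rounds on one of them.

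*Proof.* Replace $f_i$ by $\frac{L\lambda^2}{L'}f_i(\cdot/\lambda)$, where $\lambda=L'\sqrt{8\varepsilon}/(L\delta')$. On the stated event, the new problem belongs to $\mathcal F(L,\Delta_0)$, and all the points in question have $\|\nabla f\|^2>8\varepsilon$.

By averaging, some fixed problem in the class has this last property with probability at least $1/4$. If the expected number of rounds on it were at most $T/8$, the method would stop by round $T$ with probability at least $7/8$. Its output would then satisfy $\mathrm E\|\nabla f\|^2>\varepsilon$. $\square$

### C.4 Proof of Theorem 2

Put $A=\sqrt{C_0n(1+nq)}$ and $w=\lfloor c_0(n+1/q)\rfloor$.

*The main term.* Use instance (I) with $T=N(w+1)/2$. For key $k$, the function $\mu$ vanishes at all points broadcast before round $\tau_{k-1}$. Whether $\tau_{k-1}=t$ is decided before the patterns of round $t$ are drawn. So the patterns of the $w$ rounds starting at $\tau_{k-1}$ are i.i.d. for each coordinate.

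If the conclusion of Lemma 3 holds for these patterns in coordinate $\ell$, then $e/A$ solves (5). That coordinate stays hidden through round $\tau_{k-1}+w$.

Let $E_k$ be the event that $\tau_{k-1}\le T$ and this conclusion fails for more than half of the $D$ coordinates. Markov's inequality gives $\mathrm P(E_k)\le1/4$. A second application shows that at least $N/2$ of the events $E_k$ occur with probability at most $1/2$.

If $\tau_N\le T$, then at least $N/2$ indices satisfy $\tau_k-\tau_{k-1}\le w$. On the event of Lemma 7, $E_k$ occurs for each such index. Hence, with probability at least $7/8-1/2>1/4$, the parameters are regular and $\tau_N>T$.

Take $N=\lfloor cL\Delta_0/(A\varepsilon)\rfloor$. If $N\ge1$, Lemma 8 gives a lower bound of order
$$\frac{L\Delta_0}{\varepsilon}\cdot\frac{n+1/q}{\sqrt{n(1+nq)}}=\frac{L\Delta_0}{\varepsilon}\sqrt{\frac1q+\frac1{nq^2}}.\tag{6}$$
If $N=0$, then (6) is $O(n+1/q)$, and it is covered by the next step.

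*The start-up term.* Take $f_i(y)=\frac12\|y\|^2-\langle\theta_1+A\xi_{i1},y\rangle$. These functions are 1-smooth, $\nabla f(y)=y-\theta_1$, and the gap is at most $2$ when $\|\theta_1\|\le2$. The replies correspond to the test vectors $(|a_\ell^t|,A\tilde a_\ell^t)$.

By Lemma 3 and Markov's inequality, $\theta_1$ is exposed by round $w+1$ with probability at most $1/4$. By Lemma 5, for large $D$ the hypothesis of Lemma 8 holds with $T=w+1$, $L'=1$, $\Delta'=2$ and $\delta'=1/8$. This gives the bound $\Omega(n+1/q)$.

The larger of the two bounds proves the theorem. $\square$

### C.5 Proof of Theorem 3

The term $n$ follows from Theorem 2. For the other term, use instance (II) with
$$R=(n^2q)^{1/3},\qquad w=c_1(n/q)^{1/3},\qquad T=Nw,$$
where $c_1$ is a small absolute constant. These choices give
$$Rw=c_1n,\qquad nqw/R^2=c_1.\tag{7}$$

The condition $nq\ge C\log n$ makes $R$ large enough that $\psi(z/R-j(k))\ge1/4$ whenever $|z-k|<1$. Since $\pi$ is nonincreasing, $0\le\mu\le4\mu'/R$. Moreover, $\mu\ne0$ requires $|z-k|<1$, and $\mu'\ne0$ requires $|z-k|\le2R$.

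Call key $k$ *light* if, among the points broadcast in rounds $t\le T$,

- at most $8w$ have $|z-k|<1$, and
- at most $20Rw$ have $|z-k|\le2R$.

Each point contributes to at most $2$ counts of the first kind and at most $5R$ of the second kind. Therefore at least $N/2$ keys are light in every run.

Fix $k$ and $\ell$. Select the rounds in which $\mu'\ne0$, and put $\lambda_t=\mu/\mu'$. Stop selecting just before either count above would exceed its limit. These choices are made before the current pattern is drawn. By (7), for small $c_1$,
$$20Rw\le n/16,\qquad\sum_t\lambda_t^2\le B:=128w/R^2,\qquad1024\,nqB\le1.$$

If $k$ is light, every round $t\le T$ that imposes a nontrivial condition (5) is selected. By Lemma 4, the probability that $k$ is light and $\ell$ ceases to be hidden by round $T$ is at most $1/16$. Markov's inequality over the coordinates shows that $k$ is light and exposed by round $T$ with probability at most $1/8$. Hence the probability that this happens for at least $N/2$ keys is at most $1/4$.

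On the event of Lemma 7, $\tau_N\le T$ implies that every key is exposed by round $T$. So, with probability at least $7/8-1/4$, the parameters are regular and $\tau_N>T$.

Apply Lemma 8 with the largest $N$ it allows. This $N$ is of order $L\Delta_0/\varepsilon$, and $N\ge1$ by the assumption on $\varepsilon$. We obtain $\Omega\big(\frac{L\Delta_0}{\varepsilon}(n/q)^{1/3}\big)$ expected rounds. $\square$
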